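# How deep must convergent unrolled half-quadratic splitting be? Sharp depth laws for image deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DECUN network of Zhao et al. unrolls half-quadratic splitting (HQS) with layer-specific filters while retaining convergence. Its rate guarantee degenerates when the transfer function of the blur has a zero, as it does for uniform motion. We determine how many layers the network needs in that case, for every finitely supported blur and every bounded image observed in Gaussian noise. Let $r^{-\nu}$ be the order of the area of the largest rectangle on which the transfer function is at most $1/r$ in modulus. After $L$ layers, the expected fraction of pixels that miss their limit by a fixed tolerance is $\exp(-L^{\nu/2+o(1)})$, uniformly over large images. Bringing every pixel of an $N\times N$ image within tolerance takes $(\log N)^{2/\nu+o(1)}$ layers. The lower bounds hold for each image and also for freely learned filters. The depth exponent is $1$ for a bent three-pixel motion, $4/3$ for a small defocus disc, and $2$ for horizontal motion.

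## I. Introduction

Non-blind deconvolution estimates a sharp image from a noisy observation blurred by a known kernel. A standard approach penalizes the $\ell^1$ norm of filter responses and minimizes by HQS, which alternates a linear solve with soft thresholding. Wang et al. [1] proved that HQS converges, with an eventual linear rate that depends on the support of the solution. Beck [2] obtained an $O(1/L)$ objective bound for alternating minimization.

Unrolling turns such iterations into layers with learned parameters [3]. Zhao et al. [4] introduced DECUN, an unrolled HQS network whose parameters approach fixed values with depth. They bound its convergence rate through the spectral radius of the linear part of a layer.

**Motivations and Contributions:** If the transfer function of the blur vanishes somewhere, that spectral radius is at least $1-C/N^2$ on an $N\times N$ image. The guarantee then calls for at least order $N^2$ layers, whereas [4] uses thirty. We ask how many layers are really needed, and which property of the blur decides the number.

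- **A rate independent of image size.** We determine the decay exponent of the fraction of unconverged pixels.
- **The required depth.** We prove matching exponents for the depth at which the whole image has converged. No sparsity or statistical model of the image is assumed.
- **The limits of learning.** Layer-specific filters cannot improve these exponents. Without noise, some bounded images need $N^{2-o(1)}$ layers.

Section II sets up the problem, and Section III states the results and relates them to earlier work. Section IV evaluates the exponent for standard kernels, and Section V concludes. The proofs are in the appendices.

## II. Unrolled HQS for Noisy Deblurring

### A. Observation Model

Pixels $x$ range over $(\mathbb Z/N\mathbb Z)^2$, and $|x|$ is the Euclidean distance to the origin on this torus. Convolutions are periodic, and $\|\cdot\|$ is the unnormalized $\ell^2$ norm. We observe
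$$y=Ku^\circ+\sigma n,\qquad \|u^\circ\|_\infty\le U, \tag{1}$$
where $\sigma>0$ and $n$ is standard Gaussian white noise. The operator $K$ convolves with a fixed real, finitely supported kernel $k$. Its transfer function $\hat k(\omega)=\sum_xk(x)e^{-i\omega\cdot x}$ satisfies $\hat k(0)=1$.

### B. The Network and Its Limit

Let $s_t(v)=\operatorname{sgn}(v)(|v|-t)_+$, applied elementwise, and fix $\mu>0$. Starting from $w^0=0$, unrolled HQS computes
$$u^l=(M^l)^{-1}\Big(D^{l\,T}w^l+\frac{\mu}{\beta^l}K^Ty\Big),\qquad w^{l+1}=s_{1/\beta^l}(D^lu^l). \tag{2}$$
Here $D^l$ is a bank of convolution filters and $M^l=D^{l\,T}D^l+(\mu/\beta^l)K^TK$. DECUN takes $D^l=D+\xi_lE^l$ and $\beta^l=\beta+\gamma_l$. Its target is a minimizer $(u^*,w^*)$ of
$$\frac\mu2\|y-Ku\|^2+\|w\|_1+\frac\beta2\|Du-w\|^2. \tag{3}$$
If there are several minimizers, any measurable choice may be used below.

Put $t=1/\beta$, $\tau=\mu/\beta$, and
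$$M=D^TD+\tau K^TK,\qquad G=DM^{-1}D^T,\qquad H=\tau DM^{-1}K^T.$$
Minimizers correspond to fixed points of $T(w)=s_t(Gw+Hy)$. With $\operatorname{clip}(v)=v-s_t(v)$ and $q=\operatorname{clip}(Du^*)=Du^*-w^*$, they satisfy
$$u^*=M^{-1}(D^Tw^*+\tau K^Ty),\qquad (I-G)w^*+q=Hy,\qquad q_iw_i^*=t|w_i^*|. \tag{4}$$
An index $i$ denotes a channel and a pixel. On feature maps, $K$ acts channel by channel.

### C. The Exponent of a Blur

Suppose $\hat k$ has a zero, and define
$$\Omega_r=\{\omega\in[-\pi,\pi]^2:|\hat k(\omega)|\le1/r\}.$$
Let $\Phi(r)$ be the supremum of the areas of rectangles, of any orientation, contained in $\Omega_r$. Then $\Phi(r)\ge cr^{-2}$ because $\hat k$ is Lipschitz, and $\Phi(r)\to0$.

The function $\Phi$ is definable in the o-minimal structure $\mathbb R_{\rm an}$. Every positive function definable there is asymptotic to a multiple of a rational power [5]. Hence
$$\Phi(r)\asymp r^{-\nu}\quad\text{for a rational }\nu\in(0,2]. \tag{5}$$

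## III. The Depth of Convergent Unrolled HQS

### A. Depth Analysis of DECUN

**Assumption 1.** The filters in $D$ and $E^l$ have a common finite support and uniformly bounded coefficients, and no filter in $D$ is zero. The penalties $\beta,\beta^l$ are positive, and $|\xi_l|+|\gamma_l|=O(l^{-4})$. The function $\hat k$ has a zero, but none in common with the vector symbol of $D$ or of any $D^l$.

The schedule $\xi_l=\gamma_l=2^{-l}$ used in [4] is allowed, as is traditional HQS. The two gradient filters share no zero with any $\hat k$.

Constants $c,C>0$ may depend on the kernel, the network, $\sigma$, $U$ and fixed tolerances. They never depend on $N$, $L$, $r$ or $u^\circ$.

**Theorem 1 (Convergence rate).** Under Assumption 1, fix $\epsilon>0$ and let
$$\pi_L=N^{-2}\,\mathbb E\,\#\{x:|u^L(x)-u^*(x)|>\epsilon\}.$$
As $L\to\infty$, uniformly over $N\ge L^2$ and $\|u^\circ\|_\infty\le U$,
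$$\pi_L=\exp\big(-L^{\nu/2+o(1)}\big).$$

*Proof.* Appendix A proves the upper bound and Appendix B the lower bound.

**Theorem 2 (Required depth).** Under Assumption 1, fix $\epsilon,\alpha>0$. With probability tending to one as $N\to\infty$, uniformly over $\|u^\circ\|_\infty\le U$, the minimizer is unique and

(a) $\|u^L-u^*\|_\infty\le\epsilon$ for every $L\ge(\log N)^{2/\nu+\alpha}$;

(b) $\|u^L-u^*\|_\infty>\epsilon$ for every $L\le(\log N)^{2/\nu-\alpha}$.

*Proof.* Appendix A proves uniqueness and (a). Appendix B proves (b).

The mechanism is as follows. The linear solve barely damps errors whose frequencies lie in $\Omega_r$. These errors are instead removed at entries that the threshold sets to zero, and noise scatters such entries throughout the image. An error survives $r^2$ layers when a region of about $r^\nu$ pixels has none of them. This happens with probability $\exp(-r^{\nu+o(1)})$.

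The next result shows that learning cannot lower the required depth, and that the noise is essential.

**Theorem 3 (Free filters and noiseless data).** Keep Assumption 1 and the target (3).

(a) The lower bounds in Theorems 1 and 2 hold for every network (2) with $\beta^l\ge c$ in all layers and $M^L\succeq cI$ in the last. Its filters may have any number and size, and may depend on $k,N,L,u^\circ$.

(b) Let $\sigma=0$ and fix $\epsilon,\alpha>0$. There is $U$ such that, for all large $N$ and each $L\le N^{2-\alpha}$, some image with $\|u^\circ\|_\infty\le U$ has $\|u^L-u^*\|_\infty>\epsilon$.

*Proof.* This is proved in Appendix B.

### B. Relation to Earlier Analytical Work

The eventual linear rates in [1], and those for forward–backward splitting in [6], depend on the conditioning of an operator restricted to the support of the solution. They do not say how this scales with image size. Our bounds start at the first layer and need no support identification. Linear rates for learned thresholding networks [7] assume sparse signals and incoherent measurements. Chizat [8] obtains tight polynomial objective rates for deconvolution over measures, which corresponds to refining the grid. Here the kernel is fixed in pixels and the image grows. Li and Singer [9] give a smoothed analysis of the Lasso path in which the design matrix is perturbed. In (1), only the observation is random.

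The closest mathematical precedent is the theory of Lifshitz tails, where rare regions free of obstacles determine slow modes. Klopp and Wolff [10] showed that the two-dimensional Lifshitz exponent depends on the geometry of the symbol near its minimum, and (5) is in that spirit. Their problem is linear with independent random couplings. Here the obstacles come from a nonlinear, nonlocal minimization, so both their abundance and their occasional absence must be proved.

The proofs also borrow standard devices: Combes–Thomas weights [11], the Fefferman–Zygmund $L^4$ argument, Knapp wave packets, Nash's frequency splitting, and point selection from elliptic regularity theory.

## IV. Evaluation on Standard Kernels

The table lists four analytic examples, with the $o(1)$ terms omitted from the exponents.

| Blur | $\hat k$, up to a shift | $\nu$ | $\pi_L$ | Depth |
|---|---|---|---|---|
| Bent three-pixel motion | $(1+e^{-i\omega_1}+e^{-i\omega_2})/3$ | $2$ | $e^{-L}$ | $\log N$ |
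| Five-pixel disc | $(1+2\cos\omega_1+2\cos\omega_2)/5$ | $3/2$ | $e^{-L^{3/4}}$ | $(\log N)^{4/3}$ |
| Horizontal motion over $j\ge2$ pixels | $\sin(j\omega_1/2)/(j\sin(\omega_1/2))$ | $1$ | $e^{-L^{1/2}}$ | $(\log N)^2$ |
| Binomial blur of order $j$ | $\cos^j(\omega_1/2)\cos^j(\omega_2/2)$ | $1/j$ | $e^{-L^{1/(2j)}}$ | $(\log N)^{2j}$ |

The first symbol has two nondegenerate zeros, so its largest rectangles have sides of order $r^{-1}\times r^{-1}$. The second vanishes simply on an oval of nonzero curvature, giving $r^{-1/2}\times r^{-1}$. The last two vanish on lines, giving $1\times r^{-1}$ and $1\times r^{-1/j}$.

For both the disc and horizontal motion, the area of $\Omega_r$ has order $1/r$. These blurs thus have comparable numbers of small singular values, yet they need different depths.

## V. Conclusion

One geometric exponent of the blur determines both the pixelwise convergence rate of DECUN and the depth at which the whole image converges. The results are asymptotic. Their constants deteriorate as the noise vanishes, so they do not certify a particular depth such as thirty. They concern elementwise thresholding, and the corresponding law for isotropic shrinkage is left open.

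## Appendix A: Proof of the Upper Bounds

We use four Gaussian inequalities. Let $n,n'$ be independent standard Gaussian vectors.

- **Concentration [12].** If $F$ is real and $\Lambda$-Lipschitz, then $\mathbb P(F(n)>\mathbb EF+a)\le e^{-a^2/(2\Lambda^2)}$.
- **Poincaré [12].** For such $F$, $\operatorname{Var}F(n)\le\mathbb E\|\nabla F(n)\|^2$.
- **Maurey–Pisier [13].** For a vector-valued Lipschitz $F$ and any seminorm, $\mathbb E\|F(n)-\mathbb EF\|_*\le\frac\pi2\mathbb E\|F'(n)n'\|_*$.
- **Matrix series [14].** For symmetric $d\times d$ matrices, $\mathbb E\|\sum n_jA_j\|\le(2\log(2d)\,\|\sum A_j^2\|)^{1/2}$.

A *$\theta$-weight* is a positive function $\eta$ on pixels whose logarithm is $\theta$-Lipschitz. We always take $\theta$ small.

The symbols of $M$ and $M^l$ are uniformly bounded away from zero on a complex strip. Hence their inverses, $G$ and $H$ have kernels bounded by $Ce^{-c|x|}$. For any operator $A$ with such a kernel, write
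$$\eta^{-1}A\eta=A+A_1+A_2. \tag{6}$$
Here $A_1$ and $A_2$ multiply the entry $(x,x')$ of $A$ by $\sinh$ and $\cosh-1$, respectively, of $\log(\eta(x')/\eta(x))$. Schur's test gives $\|A_1\|\le C\theta$ and $\|A_2\|\le C\theta^2$. If $A$ is symmetric, $A_1$ is antisymmetric.

**Lemma 1.** For every $\theta$-weight and every $f$,
$$\|\eta^{-1}G\eta f\|^2\le(1+C\theta^2)\|f\|^2-c\|Kf\|^2. \tag{7}$$
If $(I-G)f+z=Hy$, then
$$c\|K\eta f\|^2+\langle\eta^2f,z\rangle\le C\theta^2\|\eta f\|^2+C\|\eta y\|^2. \tag{8}$$

*Proof.* The symbol of $G$ has rank at most one, with eigenvalue $|\hat D|^2/(|\hat D|^2+\tau|\hat k|^2)$. Thus $A=I-G$ satisfies $cK^TK\preceq A\preceq I$. By (6),
$$\|f-\eta^{-1}A\eta f\|^2\le\|f\|^2-2\langle f,Af\rangle+\tfrac32\|Af\|^2+C\theta^2\|f\|^2.$$
Since $A^2\preceq A$, this proves (7).

For (8), pair the equation with $\eta^2f$ and use
$$\langle\eta^2f,Af\rangle=\langle\eta f,(A+A_2)\eta f\rangle. \tag{9}$$
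Convolutions commute, so $H=K^T(\tau DM^{-1})$. Hence $|\langle\eta^2f,Hy\rangle|\le C(\|K\eta f\|+\theta\|\eta f\|)\|\eta y\|$, and Young's inequality finishes the proof. ∎

**Lemma 2.** Let $r\ge2$, and let $P$ be the projection in $\ell^2(\mathbb Z^2)$ onto frequencies in $\Omega_r$. With $\Gamma=Cr^{-\nu/2}\log^2r$,
$$\|Pf\|_4^2\le\Gamma\|f\|^2,\qquad \|P1_{\{x\}}\|^2\le\Gamma. \tag{10}$$
For finitely supported $f$ on $\mathbb Z^2$, and for $f$ on the torus when $r\le N$,
$$\|f\|_\infty\le Cr^{-\nu/3}\|f\|_1+r\|Kf\|. \tag{11}$$

*Proof.* Definable sets admit $C^2$ cell decompositions, and the members of a definable family have boundedly many components [5]. So, up to a null set, $\Omega_r$ is a disjoint union of boundedly many cells
$$\{\omega_1\in I,\ \phi(\omega_1)<\omega_2<\phi_+(\omega_1)\}.$$

The part where $\phi_+-\phi<r^{-2}$ or $|\phi''|>r^4$ has area $O(r^{-2})$. Indeed, $\phi$ is bounded, so each of the boundedly many intervals on which $|\phi''|>r^4$ has length $O(r^{-2})$. Treat this part as one piece.

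Split the rest dyadically into $O(\log^2r)$ pieces $\Omega'$. Each lies over an interval, of length $\ell$ say, and has thickness between $d$ and $2d$, with $d\ge r^{-2}$. On it, either $b\le|\phi''|\le2b$, or $|\phi''|\le b=r^{-2}$. For every $\xi\in\mathbb R^2$,
$$|\Omega'\cap(\xi-\Omega')|\le Cd\min(\ell,\sqrt{d/b})\le C\Phi(r).$$

For the first inequality, points of the intersection satisfy $|\phi(\omega_1)+\phi(\xi_1-\omega_1)-\xi_2|\le4d$. When $|\phi''|\ge b$, this confines $\omega_1$ to a set of length $C\sqrt{d/b}$. When $b=r^{-2}$, the bound $2d\ell$ suffices.

For the second inequality, $\phi$ stays within $d/4$ of a tangent over an interval of length $\frac12\min(\ell,\sqrt{d/b})$. Thus $\Omega'$ contains a parallelogram, and hence a rectangle, of area at least $cd\min(\ell,\sqrt{d/b})$.

If $f$ has spectrum in one piece, Plancherel's identity for $f^2$ and Cauchy–Schwarz now give $\|f\|_4^4\le C\Phi(r)\|f\|^4$. Summing over the orthogonal pieces proves the first bound in (10). The second follows by applying it to $f=P1_{\{x\}}$, for which $\|f\|^2=f(x)\le\|f\|_4$.

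In particular, $|\Omega_r|\le Cr^{-\nu/3}$. Since $\hat k$ is Lipschitz, the fraction of discrete frequencies in $\Omega_r$ obeys the same bound when $r\le N$. Splitting the Fourier inversion formula over $\Omega_r$ and its complement gives (11). ∎

The next lemma bounds solutions locally, even though $K$ has no bounded inverse. We write $|f(x)|$ for the maximum over channels, and set $\kappa=\nu/32$.

**Lemma 3.** There is $a_0$ such that the following holds for $a_0\le a\le N$. Suppose
$$(I-G)f+z=Hy,\qquad \sum_i(t|f_i|-z_if_i)_+\le a^{1+\kappa},$$
and $|y(x)|\le(a+|x|)^\kappa$ for all $x$. Then $|f(x)|\le a+|x|$ for all $x$.

*Proof.* Otherwise, choose $x_*$ maximizing $|f(x)|-|x|$ and put $Z=|f(x_*)|>a+|x_*|$. Then
$$|f(x)|\le Z+|x-x_*|,\qquad |y(x)|\le(Z+|x-x_*|)^\kappa.$$
Inequality (8) with $\eta=1$ shows that $Z\le N^4$.

Now take $\eta=e^{-\theta|x-x_*|}$ with $\theta=c_1Z^{-1/2}$. Then $\|\eta y\|^2\le CZ^{1+2\kappa}$. Separating the pixels within distance $Z$ of $x_*$ from the others gives
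$$\theta^2\|\eta f\|^2\le2c_1^2\|\eta^2f\|_1+C\theta^{-2}.$$
Also, $\langle\eta^2f,z\rangle\ge t\|\eta^2f\|_1-Z^{1+\kappa}$. For a small constant $c_1$, (8) therefore yields
$$\|K\eta f\|^2+\|\eta^2f\|_1+\theta^2\|\eta f\|^2\le CZ^{1+2\kappa}.$$
By (6) and $\eta\le1$, we get $\|K\eta^2f\|\le CZ^{1/2+\kappa}$. Applying (11) to $\eta^2f$ with $r=Z^{1/4}$ gives
$$Z\le CZ^{1+2\kappa-\nu/12}+CZ^{3/4+\kappa}.$$
Both exponents are below one, which is impossible for large $a_0$. ∎

Define the *margin* $V_i=t-|q_i|\in[0,t]$. Wherever $V_i>0$, we have $w_i^*=0$.

**Lemma 4.** The vector $V$ is a $(\sqrt\tau/2)$-Lipschitz function of $y$. There is a constant $\rho>0$ such that $\mathbb EV_i\ge\rho$ for all $i$ and all large $N$.

*Proof.* By (4), $D^Tq=\tau K^T(y-Ku^*)$. Clipping is firmly nonexpansive, so the differences between any two solutions satisfy
$$\|\Delta q\|^2\le\langle\Delta q,D\Delta u^*\rangle=\tau\langle\Delta y-K\Delta u^*,K\Delta u^*\rangle\le\tfrac\tau4\|\Delta y\|^2.$$
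This proves the first claim, and shows that $q$ does not depend on the choice of minimizer.

Place the pixel of $i$ at the origin. For a large constant $a$, the condition on $y$ in Lemma 3 holds with probability at least $1/2$. Choose a multiple $\psi$ of a unit impulse with $(D\psi)_i=2a$ and $\|\psi\|\le Ca$. Let $(w',q')$ be a solution for the data $y+K\psi$.

Since $(I-G)D=HK$, the vector $f=w'-D\psi$ satisfies $(I-G)f+q'=Hy$. Moreover,
$$\sum_j(t|f_j|-q'_jf_j)_+\le2t\|D\psi\|_1\le a^{1+\kappa}.$$
Lemma 3 gives $|f_i|\le a$, so $w'_i>0$ and $q_i'=t$.

Removing the shift $K\psi$ by Cauchy–Schwarz on the Gaussian likelihood ratio gives
$$\mathbb P(q_i=t)\ge\tfrac14e^{-\|K\psi\|^2/\sigma^2}\ge c.$$
Using $-\psi$ gives $\mathbb P(q_i=-t)\ge c$. Hence $F=\int_0^{q_i}\sqrt{t-|v|}\,dv$ has variance at least $c$. Its squared gradient in $n$ is at most $CV_i$, so the Poincaré inequality proves the second claim. ∎

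**Lemma 5.** For large $r\le N^{1/3}$, with probability at least $1-CN^2\exp(-cr^\nu/\log^4r)$, every $f$ satisfies
$$\|f\|^2\le C_0\big(r^2\|Kf\|^2+\langle f,Vf\rangle\big). \tag{12}$$

*Proof.* Fix a channel and a square $S$ of side $2\lceil r^2\rceil+1$, viewed in $\mathbb Z^2$. Put $X=\|P1_S(V-\mathbb EV)P\|$. By (10), $\|P\operatorname{diag}(a)P\|\le\Gamma\|a\|$, so $X$ is $C\Gamma$-Lipschitz in $n$.

Given $n$, the vector $V'(n)n'$ is Gaussian with covariance at most $CI$. Adding an independent Gaussian vector to make it white can only increase the mean of a seminorm. With $a_x=P1_{\{x\}}$, the Maurey–Pisier and matrix inequalities give
$$\mathbb EX\le C\,\mathbb E\Big\|\sum_{x\in S}n_xa_xa_x^T\Big\|\le C\sqrt{\Gamma\log r}=o(1).$$
Here the matrices act on a space of dimension at most $|S|$, and their squares sum to at most $\Gamma I$. By concentration, $X\le\rho/2$ except with probability $e^{-c/\Gamma^2}$. Take a union bound over channels and squares.

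For $f$ supported in $S$, we then have
$$\rho\|1_SPf\|^2\le\langle Pf,1_SVPf\rangle+\tfrac\rho2\|f\|^2,\qquad \|f-Pf\|\le r\|Kf\|.$$
Since $\|f\|\le\|1_SPf\|+\|f-Pf\|$, it follows that
$$(1-2^{-1/2})\|f\|\le C(\|V^{1/2}f\|+r\|Kf\|).$$

For general $f$, let $\phi_x$ be the translates of $(1-|\cdot|/r^2)_+$, normalized so that $\sum_x\phi_x^2=1$. Because $k$ has finite support,
$$\sum_x\|K\phi_xf\|^2\le2\|Kf\|^2+Cr^{-4}\|f\|^2.$$
Apply the local bound to each $\phi_xf$, square, sum, and absorb the term $Cr^{-2}\|f\|^2$. ∎

**Lemma 6.** Let $L$ be large and $N\ge L^2$. With probability at least $1-CN^2\exp(-cL^{\nu/2}/\log^6L)$, the minimizer is unique and $\|u^l-u^*\|_\infty\le CL^{-2}$ for all $l\ge L$.

*Proof.* Set $r=\sqrt L/\log L$, $\Lambda=Br^2$ and $\theta=c_1\Lambda^{-1/2}$. We choose $c_1$ small and then $B$ large. Until $B$ is fixed, constants do not depend on it. Define
$$\|f\|_\theta=\max_{x_0}\|\eta_{x_0}f\|\ge\|f\|_\infty,\qquad \eta_{x_0}=e^{-\theta|\cdot-x_0|}.$$
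By concentration, $\|y\|_\theta\le C/\theta$ except with probability $N^2e^{-r^2/2}$. Assume this bound and (12).

*Initial error.* Since $Vw^*=0$, inequalities (8) and (12) give
$$\|\eta w^*\|^2\le Cr^2(\theta^2\|\eta w^*\|^2+\|\eta y\|^2)$$
for each $\eta=\eta_{x_0}$. For large $B$, this yields $\|w^*\|_\theta\le C\sqrt B\,r^2$.

*Contraction.* Suppose $\Delta=w-w^*$ has $\|\Delta\|_\theta\le\Lambda$. Put $\Delta^+=T(w)-w^*$ and $q^+=\operatorname{clip}(Gw+Hy)$. Then
$$\Delta^++q^+-q=G\Delta,\qquad (q_i^+-q_i)\Delta_i^+\ge V_i|\Delta_i^+|.$$
The inequality is monotonicity when $V_i=0$, and follows from $w_i^*=0$ otherwise.

Pair the identity with $\eta^2\Delta^+$ and put $f=\eta\Delta^+$. The right side becomes $\langle\eta^{-1}G\eta f,\eta\Delta\rangle$. Young's inequality and (7) give
$$(1-C\theta^2)\|f\|^2+c\|Kf\|^2+2\sum_i\eta_i^2V_i|\Delta_i^+|\le\|\eta\Delta\|^2.$$
This first shows that $\|\Delta^+\|_\infty\le2\Lambda$. The second and third terms therefore sum to at least
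$$\Lambda^{-1}\big(r^2\|Kf\|^2+\langle f,Vf\rangle\big)\ge\frac{\|f\|^2}{C_0\Lambda}.$$
For small $c_1$, we obtain $\|\Delta^+\|_\theta\le\lambda\|\Delta\|_\theta$ with $\lambda=1-c/\Lambda$. Thus $w^*$ is isolated in the convex set of fixed points, and so is unique.

*Layer-specific parameters.* Put $\zeta_l=|\xi_l|+|\gamma_l|$ and $a_l=\|w^l-w^*\|_\theta$. By the resolvent identity, the output of layer $l$ at $w$ differs from $T(w)$ in this norm by at most $C\zeta_l(\|w\|_\theta+\|y\|_\theta+\theta^{-1})$. While $a_l\le\Lambda$, it follows that
$$a_{l+1}\le\lambda a_l+C\zeta_l(a_l+\sqrt B\,r^2).$$
Since $\prod(1+C\zeta_l)<\infty$, induction gives $a_l\le C\sqrt B\,r^2\le\Lambda$ for all $l$, once $B$ is large. Fix such a $B$. By (2) and (4), for $l\ge L$,
$$\|u^l-u^*\|_\infty\le Cr^2\Big(\lambda^l+\sum_{j\le l}\lambda^{l-j}\zeta_j\Big)\le Cr^2\lambda^{L/2}+Cr^4L^{-4}\le CL^{-2}.\qquad∎$$

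*Proof of Theorem 2(a).* Apply Lemma 6 with $L=\lceil(\log N)^{2/\nu+\alpha}\rceil$. ∎

*Proof of the upper bound in Theorem 1.* Place any given pixel at the origin, and let $L'=\lfloor\sqrt N\rfloor$. For $L\le l<L'$, crop $u^\circ$ and $n$ to a centered square of side $l^2$. This defines an instance of (1) on a smaller torus.

Extend both instances periodically to $\mathbb Z^2$. Their data agree on $|x|\le l^2/3$. For a small constant $\theta_0$, the difference of the data has expectation at most $Ce^{-cl^2}$ in the norm $\sup_xe^{-\theta_0|x|}|f(x)|$. Each layer is $C$-Lipschitz in $(w,y)$ in this norm. By Markov's inequality, the two instances have values of $u^l(0)$ and $u^{l+1}(0)$ that agree within $l^{-2}$, except with probability $Ce^{-cl^2}$.

Lemma 6 on the small torus now gives $|u^{l+1}(0)-u^l(0)|\le Cl^{-2}$ for the original instance, except with probability $\exp(-l^{\nu/2-o(1)})$. Sum over $l$, and apply Lemma 6 to the full torus at depth $L'$. We obtain $|u^L(0)-u^*(0)|\le C/L$ except with probability $\exp(-L^{\nu/2-o(1)})$. ∎

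## Appendix B: Proof of the Lower Bounds

We construct two local patterns whose data are close but whose minimizers are far apart. We then show that the surrounding image cannot disturb them.

Fix $\delta\in(0,1/2)$ and let $r$ be large. *Negligible* means $O(r^{-j})$ for every $j$. Let $\mathcal R\subset\Omega_r$ be a rectangle of area at least $cr^{-2}$, with center $\omega_0$, unit axes $e_1,e_2$ and side lengths $\rho_1\ge\rho_2$. Define $h_j=r^\delta/\rho_j$, $h=h_1$, and
$$Q_j=\{x\in\mathbb Z^2:|x\cdot e_1|\le jh_1,\ |x\cdot e_2|\le jh_2\}.$$
Then $cr^\delta\le h\le h_2\le r^3$. For fixed $j$, we have $|Q_j|\asymp r^{2\delta}/|\mathcal R|\le Cr^3$.

**Lemma 7.** There are an integer $m$, independent of $r$, and images $\psi,u^\sharp,v$ bounded by $C$ with the following properties. The image $\psi$ is supported in $Q_1$, the other two are supported in $Q_m$, and

(i) $\|\psi\|\ge8\epsilon|Q_1|^{1/2}$ and $\|K\psi\|\le C\|\psi\|/r$;

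(ii) $q^\sharp:=\operatorname{clip}(Du^\sharp)=\operatorname{clip}(D(u^\sharp+\psi))$;

(iii) $\|D^Tq^\sharp-\tau K^TK(v-u^\sharp)\|$ is negligible.

*Proof. A wave packet.* Take a nonzero smooth bump $\phi$ supported in $[-1,1]$, and put
$$\psi_0(x)=e^{i\omega_0\cdot x}\phi(x\cdot e_1/h_1)\phi(x\cdot e_2/h_2).$$
This is a superposition of plane waves with frequencies $\omega_0+b_1e_1/h_1+b_2e_2/h_2$ and rapidly decaying weights $\hat\phi(b_1)\hat\phi(b_2)$. The frequencies lie in $\mathcal R$ when $|b_1|,|b_2|\le r^\delta/2$. Hence $\|K\psi_0\|_\infty\le C/r$. A constant multiple of the real or imaginary part of $\psi_0$ satisfies (i).

*A period that avoids the zeros.* For every large prime $p$, the function $\hat k$ has no zero on $(2\pi/p)\mathbb Z^2$. To see this, let $\mathbb F$ be the field generated by the values of $k$. Its algebraic elements form a number field, so $\mathbb F\cap\mathbb Q(e^{2\pi i/p})=\mathbb Q$ for all large $p$. The polynomial $1+X+\dots+X^{p-1}$ is then irreducible over $\mathbb F$. Each value of $\hat k$ on the lattice is a polynomial in $e^{2\pi i/p}$ over $\mathbb F$, with degree below $p$, fewer than $p$ terms and coefficient sum one. It cannot vanish.

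Fix such a $p$ exceeding the diameter of the filter supports. Each $(D\chi)_i$ is then a nonzero linear functional of the $p$-periodic image $\chi$. We can therefore choose $\chi$, independently of $r$, so that
$$|(D\chi)_i|\ge t+1+\|D\psi\|_\infty\quad\text{for all }i.$$

*A cutoff compatible with clipping.* List $0$, $1$ and the finitely many values $t/|(D\chi)_i|$ as $0=\ell_0<\dots<\ell_J=1$. Let $g$ be the probability distribution on $\mathbb Z^2$ proportional to $e^{-|x|^2/h}$. Set
$$a_j=g*1_{Q_{J+3-j}},\qquad u^\sharp=\sum_{j=1}^J(\ell_j-\ell_{j-1})\chi a_j.$$
Thus the amplitude of $u^\sharp$ has a plateau at every level where an entry begins to be clipped.

For an entry $i$ at pixel $x$,
$$(D(\chi a_j))_i=(D\chi)_i\,(g_i*1_{Q_{J+3-j}})(x). \tag{13}$$
Here $g_i$ is a finite combination of bounded translates of $g$, with bounded coefficients summing to one. Since $g(x-x')/g(x)=\exp((2x\cdot x'-|x'|^2)/h)$, we have $g_i\ge0$ on a disc of radius $ch<h/3$. Its absolute mass outside that disc is negligible.

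A translate of this disc crosses the boundary of at most one $Q_j$. Up to negligible errors, the last factors in (13), for $j=1,\dots,J$, therefore have the form $(1,\dots,1,\vartheta,0,\dots,0)$ with $\vartheta\in[0,1]$. On $Q_2$ they are all one, which proves (ii). In general, clipping just truncates the sum:
$$q_i^\sharp=\sum_{j:\ \ell_j\le t/|(D\chi)_i|}(\ell_j-\ell_{j-1})(D(\chi a_j))_i+\text{negligible}. \tag{14}$$
The error is also negligible in $\ell^1$, because all terms have negligible mass outside $Q_{J+3}$.

In each channel, the sum in (14) consists of boundedly many products of a $p$-periodic sequence and a translate of some $a_j$. By Poisson summation, $\hat g$ is negligible outside any fixed neighborhood of $2\pi\mathbb Z^2$. Hence $\hat q^\sharp$ is negligible outside any fixed neighborhood of $(2\pi/p)\mathbb Z^2$.

Let $R$ be a convolution whose symbol is smooth, real and even, and equals $|\hat k|^{-2}$ near that lattice. Then $v=u^\sharp+\tau^{-1}RD^Tq^\sharp$ satisfies (iii). The kernel of $R$ decays faster than any power, so $v$ is bounded. For the same reason, truncating $u^\sharp$ and $v$ to $Q_m$, with $m=J+4$, makes only negligible changes. ∎

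For $N\ge Ch_2$, place these images on the torus. For $b\in\{0,1\}$, put $y^b=K(v+b\psi)$. With $n_0=12+24/\nu$, let $\mathcal A^b$ be the set of data satisfying
$$|y-y^b|\le r^{-n_0}\ \text{ on }Q_{m+3},\qquad |y(x)|\le(h+\operatorname{dist}(x,Q_{m+3}))^\kappa\ \text{ elsewhere}. \tag{15}$$
Note that $\mathcal A^1=\mathcal A^0+K\psi$.

**Lemma 8.** If $y\in\mathcal A^b$, every minimizer satisfies $|u^*-u^\sharp-b\psi|\le\epsilon$ on $Q_1$.

*Proof.* Put $w^\sharp=D(u^\sharp+b\psi)-q^\sharp$. By Lemma 7, the triple $(u^\sharp+b\psi,w^\sharp,q^\sharp)$ satisfies the two linear equations in (4) for the data $y^b$, up to negligible errors. Set $f=w^*-w^\sharp$, $z=q-q^\sharp$ and $\tilde y=y-y^b$. Then
$$(I-G)f+z=H\tilde y+\text{negligible}.$$
Monotonicity gives $z_if_i\ge0$. On the complement $O$ of $Q_{m+1}$ we have $w^\sharp=q^\sharp=0$, so $z_if_i=t|f_i|$ there.

Apply Lemma 3 to $w^*$ with $a=h$, centered at each pixel of $Q_{m+3}$. This gives $|f(x)|\le2h+\operatorname{dist}(x,Q_{m+3})$. Take
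$$\eta=e^{-\theta\operatorname{dist}(x,Q_{m+2})},\qquad\theta=c_1h^{-1/2}.$$
Both $\eta f$ and $\eta\tilde y$ have negligible norm outside $Q_{m+3}$. Consequently $\|\eta f\|\le r^5$, $\|\eta\tilde y\|\le r^{2-n_0}$, and
$$\|1_O\eta f\|^2\le2h\|1_O\eta^2f\|_1+\text{negligible}. \tag{16}$$

Pair the equation with $\eta^2f$ and use (9). Since $\eta=1$ on $Q_{m+2}$, the rows and columns of $A_2$ indexed by $Q_{m+1}$ have norm $O(e^{-ch})$. Therefore
$$c\|K\eta f\|^2+t\|1_O\eta^2f\|_1\le C\theta^2\|1_O\eta f\|^2+Cr^{7-n_0}.$$
For small $c_1$, (16) lets us absorb the first term on the right. We obtain $\|K\eta f\|^2+\|1_O\eta f\|^2\le Cr^{10-n_0}$.

Thus $F=1_{Q_{m+1}}f$ satisfies $\|KF\|\le Cr^{5-n_0/2}$ and $\|F\|_1\le Cr^3\|F\|_\infty$. Applying (11) on $\mathbb Z^2$ with parameter $r^{12/\nu}$ gives $\|F\|_\infty\le C/r$. Hence $\|\eta f\|_\infty\le C/r$. Finally,
$$u^*-u^\sharp-b\psi=M^{-1}(D^Tf+\tau K^T\tilde y)+\text{negligible}.$$
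This is $O(1/r)$ on $Q_1$, by the exponential decay of the kernel of $M^{-1}$. ∎

*A shallow network cannot separate the patterns.* Consider any network allowed in Theorem 3(a), which includes DECUN. For two inputs, (2) and Cauchy–Schwarz give
$$\|\Delta w^{l+1}\|^2\le\langle\Delta u^l,M^l\Delta u^l\rangle\le\|\Delta w^l\|^2+\frac{\mu}{\beta^l}\|\Delta y\|^2.$$
It follows that
$$\|\Delta u^L\|\le C\sqrt{L+1}\,\|\Delta y\|. \tag{17}$$

Suppose the network is $\epsilon$-accurate on $Q_1$ for one input in $\mathcal A^0$ and one in $\mathcal A^1$. By Lemma 8, its two outputs satisfy
$$\|1_{Q_1}\Delta u^L\|\ge\|\psi\|-4\epsilon|Q_1|^{1/2}\ge\|\psi\|/2. \tag{18}$$
If the inputs differ by $K\psi$, this contradicts (17) and Lemma 7(i) whenever $L+1\le c_2r^2$, for a small constant $c_2$. The remaining arguments use no property of the network except (17), so they also prove Theorem 3(a).

*Proof of the lower bound in Theorem 1.* Choose $|\mathcal R|\ge\Phi(r)/2$, so that $|Q_{m+3}|\le Cr^{\nu+2\delta}$. Put $W=\exp(r^{\nu+3\delta})$.

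Both $y^b$ and $Ku^\circ$ are bounded. Each pixel of $Q_{m+3}$ therefore satisfies (15) with probability at least $cr^{-n_0}$. The conditions outside $Q_{m+3}$ hold together with probability at least $1/2$, by a union bound. Thus $\mathbb P(\mathcal A^0)\ge1/W$. For $y\in\mathcal A^0$, the Gaussian densities at $y$ and $y+K\psi$ differ by a factor at most $e^{C|Q_{m+3}|}\le W$.

Take $r^2=(L+1)/c_2$, so that $N\ge L^2\ge Ch_2$. Let $\mathcal B$ be the set of data for which some pixel of $Q_1$ has error above $\epsilon$. We have shown that $\mathcal A^0\subset\mathcal B\cup(\mathcal B-K\psi)$. Hence $\mathbb P(\mathcal B)\ge1/(2W^2)$.

This holds for every translate of the construction. Averaging over translates gives $\pi_L\ge1/(2W^2|Q_1|)$. Since $\delta$ is arbitrary, the claim follows. ∎

*Proof of Theorem 2(b).* Use the same choice of rectangle, with $r=(\log N)^{1/(\nu+4\delta)}$, so that $W=N^{o(1)}$. Choose at least $N/2$ disjoint squares of side $\lfloor\sqrt N\rfloor$, and center a copy of the construction in each.

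Say that a square has *type $b$* if (15), for its copy, holds at the pixels of that square. No square has both types. Otherwise, setting the data to zero outside it would make both conclusions of Lemma 8 hold, contradicting Lemma 7(i).

Squares have a type independently, each with probability at least $1/W$. Form $\bar y$ from $y$ by subtracting the local copy of $K\psi$ in every square of type $1$. With probability tending to one, at least $\sqrt N$ squares have a type and $\|\bar y\|_\infty\le\log N$.

Condition on such a $\bar y$, which determines the set of typed squares. Their types are now independent bits, each taking either value with probability at least $1/(2W)$. For every bit vector, each typed square satisfies (15) on the whole torus, because the allowed bound outside that square exceeds $N^{\kappa/3}$.

Fix $L+1\le c_2r^2$. Suppose two bit vectors differing in $j\ge1$ places both give $\|u^L-u^*\|_\infty\le\epsilon$. By (18), their outputs differ by at least $\sqrt j\,\|\psi\|/2$. Their inputs differ by $\sqrt j\,\|K\psi\|$, which contradicts (17).

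So at most one bit vector succeeds, and its conditional probability is at most $\exp(-\sqrt N/(2W))$. Take a union bound over these $L$, and choose $\delta$ small in terms of $\alpha$. ∎

*Proof of Theorem 3(b).* Let $\mathcal R$ be a square of side $c/r$ at a zero of $\hat k$, with $r=N^{1/(1+2\delta)}$. The noiseless data of the bounded images $v$ and $v+\psi$ lie in $\mathcal A^0$ and $\mathcal A^1$, and differ by $K\psi$. The network fails on one of them whenever $L+1\le c_2r^2$. For small $\delta$, this includes all $L\le N^{2-\alpha}$. ∎
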